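# The Sampler as an Ensemble: Boosting Bounded Weak Denoisers via Chained Target Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for diffusion sampling require denoisers that are accurate in mean square. We show that a change of regression target can remove this requirement. Starting from the SWIFT target of He et al. (2026), we train one denoiser per sampling step and extrapolate each target away from the frozen denoiser of the preceding step. The unchanged sampler then acts as a boosted ensemble. Suppose that the data and the outputs of a denoiser class $\mathcal F$ lie in the unit ball, and run DDPM for $N$ equal steps in signal-to-noise ratio up to $T$. We prove that population least squares over $\mathcal F$ attains, up to a universal constant, the standard total-variation guarantee of the best denoisers in the *convex hull* of $\mathcal F$. The additional squared error is $O(T(T+\log eN)/N)$. The bound is independent of dimension and requires no continuity of the denoisers. For finite classes, it extends to training all steps on one shared sample. On an explicit family with $T=1$, ordinary training, autoguidance and single-guide SWIFT need width $\Omega(\varepsilon^{-2})$ to reach error $\varepsilon$, however many steps they take. Chained extrapolation succeeds there at width one, with a number of steps that is optimal up to a logarithm.

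## 1 Introduction

A diffusion model produces a sample by calling a denoiser many times (Ho et al., 2020). Each call is trained to be accurate in isolation, and convergence theory adds up the squared errors of the calls (Chen et al., 2023; Benton et al., 2024). In practice, however, deliberately shifted predictions can give better samples. Autoguidance moves the prediction away from that of a weaker model during sampling (Karras et al., 2024). SWIFT puts a similar shift into the regression target, so that it costs nothing at inference (He et al., 2026).

He et al. explain their gain by unfinished optimization. For kernel gradient flow at one noise level, they prove that a small extrapolation lowers the denoising error. That gain vanishes when training computes an exact orthogonal projection, and their theorem does not address the generated distribution. They close by asking which other corrections a target can carry. We study the strongest form of the weak-to-strong idea:

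> *Can extrapolated targets turn denoisers that remain inaccurate, even when fully trained, into an accurate sampler that still makes one denoiser call per step?*

We show that they can. A sampler adds up the outputs of consecutive denoisers. Ordinary training gives these denoisers almost the same problem, so they can all make the same mistake. If each is instead pushed away from its predecessor, their mistakes cancel in the sum. We call this *chained target extrapolation*.

Our results concern bounded data, bounded denoisers fitted separately at each step, and the stochastic DDPM sampler on a uniform signal-to-noise grid. Error is measured against the data smoothed at the final noise level.

Our **contributions** are:

- **A boosting theorem for diffusion sampling.** Least squares over any bounded class competes with the convex hull of that class. The guarantee is in total variation and involves neither the dimension nor a Lipschitz constant (Theorem 1, Corollary 1).
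- **Learning from one shared sample.** For a finite class, all steps can reuse the same examples. The statistical error depends on the complexity of one weak denoiser and does not grow with the number of steps (Theorem 2).
- **Universality and lower bounds.** One threshold neuron per step, with large enough amplitude and enough steps, suffices for any compactly supported data law (Corollary 2). On an explicit family, the rate in $N$ is optimal up to a logarithm, and extra steps cannot rescue ordinary training, autoguidance or single-guide SWIFT (Theorem 3).

## 2 Chained Target Extrapolation for Diffusion Models

### 2.1 Preliminaries

We index noise by the signal-to-noise ratio, as in stochastic localization (Montanari, 2023). Fix a final noise level $\sigma$ and a number of steps $N$. Put $T=\sigma^{-2}$, $h=T/N$ and $t_j=jh$. For $x_0\sim p_{\rm data}$ on $\mathbb R^d$ and independent standard Gaussian vectors $\xi_j$, define
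$$Z_0=0,\qquad Z_j=Z_{j-1}+hx_0+\sqrt h\,\xi_j .$$
For $j\ge1$, the vector $Z_j/t_j$ is $x_0$ plus Gaussian noise of variance $1/t_j$. Let $p_j$ be the law of $Z_j$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_j$ for the norm of $L^2(p_j)$. The letters $C,c$ denote positive universal constants.

**Training.** Ordinary training chooses a denoiser $D_j$ from a class $\mathcal F$ by minimizing $\mathbb E|D_j(Z_j)-x_0|^2$. Without the restriction to $\mathcal F$, the solution is the posterior mean $D_j^\star(z)=\mathbb E[x_0\mid Z_j=z]$.

**Inference.** With fresh Gaussian noise, the sampler runs
$$\hat Z_0=0,\qquad \hat Z_{j+1}=\hat Z_j+hD_j(\hat Z_j)+\sqrt h\,\hat\xi_{j+1}\tag{1}$$
and returns $\hat Z_N/T$. After rescaling, this is DDPM ancestral sampling with the posterior variance. We write $\mathrm{TV}$ for the total-variation distance between the output law and $p_{\rm data}*\mathcal N(0,\sigma^2I)$. Equivalently, it is the distance between the laws of $\hat Z_N$ and $Z_N$. The usual argument through Girsanov's theorem and Pinsker's inequality gives
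$$\mathrm{TV}^2\le C\Big(h\sum_{j<N}\|D_j-D_j^\star\|_j^2+h\Big).\tag{2}$$
The first term is $T$ times the average squared denoising error, so refining the grid does not remove it.

### 2.2 Proposed Method: The Preceding Step as a Frozen Guide

We train $D_0,D_1,\dots,D_{N-1}$ in sampling order and freeze each one before fitting the next. Step $j$ uses the loss
$$\mathcal L_j(f)=\mathbb E|f(Z_j)-y_j|^2,$$
with targets
$$\boxed{\,y_0=x_0,\qquad y_j=x_0+\alpha_j\big(y_{j-1}-D_{j-1}(Z_{j-1})\big).\,}\tag{3}$$
The SWIFT target is $x_0+\alpha(x_0-D_{\rm weak})$. Its correction is the guide's target minus the guide's prediction. Equation (3) applies the same rule to a guide whose own target was extrapolated.

**Choosing the coefficients.** Set $\delta_0=1$. For $1\le j\le N$, set
$$\delta_j=\max\Big\{h,\ \frac1j,\ \frac{2}{N-j+2}\Big\},\qquad \rho_j=(1-\delta_j)e^{-h/2},$$
$$\alpha_j=\rho_j\exp\Big(-\sqrt h\,x_0\cdot\xi_j-\frac h2|x_0|^2\Big).\tag{4}$$
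The number $\delta_j$ is a forgetting rate. The exponential in $\alpha_j$ is a known Gaussian likelihood ratio of mean one, which accounts for the guide's different noise level. For small $h$, the coefficient $\alpha_j$ is typically close to one away from the two ends of the schedule.

**Training and inference.** On a stored training set, updating the targets takes one frozen forward pass per example and step. Training never simulates the sampler or differentiates through a guide. Inference is exactly (1). If all earlier denoisers equal their posterior means, then $\mathbb E[y_j\mid Z_j]=D_j^\star(Z_j)$ by Lemma A.1. The method therefore introduces no bias when the class is rich enough.

## 3 From Boosting to Chained Targets

### 3.1 From Residual Fitting to Training Targets

Boosting combines weak predictors into a strong one (Schapire, 1990; Friedman, 2001). Greedy approximation of a convex hull goes back to Maurey (see Pisier, 1981), Jones (1992) and Barron (1993). Adding accumulated residuals to a target is also the principle of Bregman iteration (Osher et al., 2005), herding (Welling, 2009) and error feedback (Seide et al., 2014). Huang et al. (2018) use boosting to train residual blocks in sequence. Recursion (3) belongs to this family.

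Two difficulties are specific to diffusion. The input distribution changes at every round. Moreover, the sampler evaluates each predictor at a different point, which the earlier predictors have moved.

### 3.2 Comparison with Guidance and Sampling Theory

Autoguidance, ensembles of scores (Razafindralambo et al., 2026) and boosted-tree denoisers (Achterberg et al., 2026) evaluate several predictors within a step. We evaluate one. Khelifa et al. (2026) and Giapitzakis et al. (2026) study how a given score error affects the output. Our aim is to choose the errors, through the target, so that they cancel.

It is classical in control theory that fast switching among vector fields imitates their convex hull. Elamvazhuthi (2025) quantifies this for narrow neural ODEs. Geshkovski and Ruiz-Balet (2026) approximate a smooth flow and its pushforward with $O(\varepsilon^{-2})$ switches of a single neuron. These constructions start from a known vector field, and their constants are exponential in its regularity norm.

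Jacot (2026) speeds up sampling by calling accurate denoisers only rarely. His bound needs a hierarchy of Lipschitz denoisers that reaches the target accuracy, and it is exponential in the Lipschitz constant times the horizon.

These three results control trajectories, whereas ours controls only the output law. In exchange, we learn the switching sequence by regression on data, never train an accurate denoiser, allow discontinuous classes, and obtain polynomial dependence on the horizon. We know of no earlier guarantee with these properties.

## 4 Why Chained Extrapolation Boosts Weak Denoisers

**Assumption 1 (Bounded data and denoisers).** The law $p_{\rm data}$ is supported in the closed unit ball of $\mathbb R^d$. Each $D_j$, and each member of $\mathcal F$, is a Borel map into that ball. The number of steps satisfies $N\ge\max\{1,T\}$.

If the data and denoisers are bounded by $B$, rescaling gives this setting with $T=B^2/\sigma^2$.

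The main theorem does not specify a learning algorithm. It only compares each learned denoiser with a reference denoiser on the chained target.

**Theorem 1 (Chaining suppresses excess loss).** *Under Assumption 1, define the targets by (3) and (4). Suppose that there are functions $G_j\in L^2(p_j;\mathbb R^d)$ and numbers $\eta_j\ge0$ with*
$$\mathcal L_j(D_j)\le\mathcal L_j(G_j)+\eta_j\qquad(0\le j<N).\tag{5}$$
*Then the sampler (1) satisfies*
$$\mathrm{TV}^2\le C\Big(h\sum_{j<N}\|G_j-D_j^\star\|_j^2+h\sum_{j<N}\delta_j\eta_j+\frac{T^2}{N}\Big).\tag{6}$$

With the clean target, hypothesis (5) and bound (2) would give the term $h\sum_j\eta_j$. Chaining multiplies each $\eta_j$ by $\delta_j$, and
$$\sum_{j<N}\delta_j\le T+4\log(eN).\tag{7}$$
A constant excess loss at every step therefore has a vanishing effect on the samples as $N$ grows. This is useful because a bounded class always comes within a constant loss of its convex hull. Define
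$$\varepsilon_{\rm conv}^2=h\sum_{j<N}\ \inf_{G\in\operatorname{conv}\mathcal F}\|G-D_j^\star\|_j^2 .$$

**Corollary 1 (Boosting through the sampler).** *Under Assumption 1, let each $D_j\in\mathcal F$ satisfy $\mathcal L_j(D_j)\le\inf_{\mathcal F}\mathcal L_j+1$. Then*
$$\mathrm{TV}^2\le C\Big(\varepsilon_{\rm conv}^2+\frac{T(T+\log eN)}{N}\Big).$$

The first term is what (2) gives when an arbitrarily large convex ensemble is evaluated at *every* step. Here each step evaluates one member of $\mathcal F$. No individual denoiser improves, because ordinary least squares already minimizes $\|D_j-D_j^\star\|_j$ over $\mathcal F$. The gain cannot be seen in the denoising risk.

Our guides are naturally trained on the same examples as their successors. The next result allows this dependence.

**Theorem 2 (One shared sample).** *Under Assumption 1, let $\mathcal F$ have $K$ elements. Draw $n$ independent examples, each with one noise path. At every step, minimize the empirical version of $\mathcal L_j$ over $\mathcal F$ on these same examples. Then, averaging over the training set,*
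$$\mathbb E\,\mathrm{TV}^2\le C\Big(\varepsilon_{\rm conv}^2+\frac{T(T+\log eN)}{N}+T\sqrt{\frac{\log 2K}{n}}\Big).$$

**Outline of the proof.** The denoising errors stay large, so the sampler's path law need not approach the true path law. We compare marginals instead. The regression keeps the residual $u_j$ carried by the target under control. The same energy estimate controls the divergence of $p_ju_j$, because the residual is smoothed each time it is passed on. The signed measures $p_j+h\operatorname{div}(p_ju_j)$ then nearly follow the sampler's transitions, and they equal $p_j$ at both ends of the schedule. Appendix A gives the details.

## 5 Examples and Lower Bounds

### 5.1 One Neuron per Step

Consider the discontinuous class
$$\mathcal N_B=\{z\mapsto v\operatorname{sign}(w\cdot z-b):\ |v|\le B,\ w\in\mathbb R^d,\ b\in\mathbb R\}.$$

**Corollary 2 (Threshold neurons suffice).** *Let the data lie in the ball of radius $R$, and fix $\sigma>0$. For $B\ge R$, rescale by $B$ and train over $\mathcal N_B$ as in Corollary 1.*

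*(a) For every $\varepsilon>0$, there is a $B$ such that $\mathrm{TV}\le\varepsilon$ for all sufficiently large $N$.*

*(b) If the data have independent coordinates in some unknown orthonormal basis, then $B=\sqrt dR$ gives $\mathrm{TV}^2\le CT(T+\log eN)/N$ with $T=dR^2/\sigma^2$.*

### 5.2 Width, Steps and Total Cost

Let $\mathcal F_m$ consist of all Borel maps into the unit ball with at most $m$ output coordinates that are not identically zero. We call $m$ the width. We measure the denoiser cost of a sample by $Nm$, the number of output units evaluated. In the next theorem, training means exact population least squares.

**Theorem 3 (Optimality and separation).** *Let $T=1$. For every sufficiently small $\varepsilon>0$, there is a data law in the unit ball of some $\mathbb R^d$ whose posterior means lie in $\operatorname{conv}\mathcal F_1$, and for which reaching $\mathrm{TV}\le\varepsilon$ with the sampler (1) requires the following.*

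*(a) Any choice of denoisers from $\mathcal F_m$ needs $Nm\ge c\varepsilon^{-2}$.*

*(b) Ordinary training over $\mathcal F_m$ needs $m\ge c\varepsilon^{-2}$, whatever $N$ is. The same holds for autoguidance and SWIFT with an ordinarily trained guide of width at most $m$ and any nonnegative step-dependent coefficients.*

*(c) Ordinary training also needs $N\ge c\varepsilon^{-1}$, and hence $Nm\ge c\varepsilon^{-3}$.*

On this law, Corollary 1 gives error $\varepsilon$ with $m=1$ and $N=O(\varepsilon^{-2}\log(1/\varepsilon))$. By (a), this is optimal up to the logarithm among all ways of choosing the denoisers. By (c), chaining lowers the total denoiser cost as well as the cost per step. Part (c) is specific to the sampler (1), and a higher-order solver could reduce its factor $\varepsilon^{-1}$.

## 6 Conclusion

When capacity is limited, the best denoiser for a step depends on what the earlier steps got wrong. An extrapolated target can pass this information forward. For bounded models with one denoiser per step, it replaces the approximation error of the class by that of its convex hull, while leaving the stochastic sampler unchanged. It remains open how much of this gain survives when all noise levels share one network.

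## Appendix A. Proofs and Extensions of the Boosting Analysis

**Overview.** Sections A.1 and A.2 bound the residual carried by the targets. Sections A.3 and A.4 turn these bounds into Theorem 1. Sections A.5 to A.7 prove the remaining results.

Let $\gamma_t$ be the density of $\mathcal N(0,tI)$, and let $\xi$ be a standard Gaussian vector. For bounded Borel $w$, define
$$Pw(z)=\mathbb E\,w(z+\sqrt h\,\xi),\qquad Q_jw(z)=(Pw)(z+hD_j(z)).$$
Thus $Q_j$ is the transition operator of the sampler. For $j\ge1$, the law $p_j$ has density $M_j\gamma_{t_j}$, where
$$M_j(z)=\int e^{x\cdot z-t_j|x|^2/2}\,p_{\rm data}(dx).$$
We have $\nabla\log M_j=D_j^\star$, and $\log M_j$ is convex. In particular, $-\nabla^2\log p_j\preceq I/t_j$.

The forgetting rates satisfy
$$h\le\delta_j\le1,\qquad \delta_0=\delta_1=\delta_N=1,\qquad \delta_{j+1}-\delta_j\le\tfrac12\delta_{j+1}^2.\tag{A.1}$$
For the last inequality, an increase is possible only if $\delta_{j+1}=2/k$ with $k=N-j+1$. In that case $\delta_j\ge2/(k+1)$, so the increase is at most $2/k^2$. Bound (7) follows by summing the three terms in the definition of $\delta_j$.

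### A.1 Target identity and the carried residual

By (4),
$$\mathbb E[\alpha_j^2\mid x_0,\xi_1,\dots,\xi_{j-1}]=\rho_j^2e^{h|x_0|^2}\le(1-\delta_j)^2,\tag{A.2}$$
so all targets are square integrable. Define the residual that step $j$ receives and the residual that it leaves:
$$u_j(z)=\mathbb E[y_j-x_0\mid Z_j=z],\qquad e_j=u_j+D_j^\star-D_j .$$
We use (3) also to define $y_N$ and $u_N$, and we set $\|e_{-1}\|_{-1}=0$.

**Lemma A.1 (Transport of the residual).** *We have $u_0=u_1=u_N=0$, and*
$$p_ju_j=\rho_j\,\gamma_h*(p_{j-1}e_{j-1})\qquad(1\le j\le N).\tag{A.3}$$

*Proof.* Shifting the Gaussian gives, for all $x$ and $z$,
$$\mathbb E\big[e^{-\sqrt h\,x\cdot\xi-h|x|^2/2}\,w(z+hx+\sqrt h\,\xi)\big]=Pw(z).$$
Integrate out $\xi_j$ and then condition on $Z_{j-1}$. This yields
$$\mathbb E[(y_j-x_0)w(Z_j)]=\rho_j\,\mathbb E\big[e_{j-1}(Z_{j-1})\,Pw(Z_{j-1})\big],$$
which is (A.3). The three residuals vanish because $y_0=x_0$ and $\rho_1=\rho_N=0$. ∎

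We use the smooth version of $u_j$ given by (A.3). Define
$$\chi_0=0,\qquad \chi_j=h\,\frac{\operatorname{div}(p_ju_j)}{p_j}\quad(1\le j\le N).$$
The next lemma shows that the energy lost in the convolution controls $\chi_j$, with no dependence on dimension.

**Lemma A.2 (Dissipation controls divergence).** *For $0\le j<N$, there is a number $\nu_j\ge0$ such that*
$$\|u_j\|_j^2+\nu_j\le(1-\delta_j)^2\|e_{j-1}\|_{j-1}^2,\tag{A.4}$$
$$\|\chi_j\|_j^2\le2h\nu_j+3h\delta_j\|u_j\|_j^2.\tag{A.5}$$

*Proof.* For $j\le1$, take $\nu_j=0$. Let $j\ge2$ and $\kappa=(j-1)/j$. As a function of $b$, the ratio $\gamma_{t_{j-1}}(b)\gamma_h(z-b)/\gamma_{t_j}(z)$ is the density of $\mathcal N(\kappa z,\kappa hI)$. Hence (A.3) reads
$$u_j(z)=\mathbb E_\xi V(z,\xi),\qquad V(z,\xi)=\rho_j\,\frac{(M_{j-1}e_{j-1})(\kappa z+\sqrt{\kappa h}\,\xi)}{M_j(z)}.$$
Take $\xi$ independent of $Z_j$, and put $\nu_j=\mathbb E|V(Z_j,\xi)-u_j(Z_j)|^2$. Then
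$$\|u_j\|_j^2+\nu_j=\mathbb E|V|^2=\rho_j^2\int p_{j-1}(b)\,|e_{j-1}(b)|^2\int\gamma_h(v)\,\frac{M_{j-1}(b)}{M_j(b+v)}\,dv\,db .$$
The ratio $M_j(b+v)/M_{j-1}(b)$ is the average of $e^{x\cdot v-h|x|^2/2}$ over the posterior law of $x_0$ given $Z_{j-1}=b$. By Jensen's inequality, its reciprocal is at most the average of $e^{-x\cdot v+h|x|^2/2}$. The inner integral is therefore at most $e^h$, which proves (A.4).

Differentiating the Gaussian kernel gives the Jacobian
$$\nabla u_j(z)=\sqrt{\kappa/h}\;\mathbb E_\xi[V\xi^\top]-u_j(z)D_j^\star(z)^\top .$$
The coordinates of $\xi$ are centered and orthonormal. Bessel's inequality therefore gives $|\mathbb E_\xi[V\xi^\top]|_F^2\le\mathbb E_\xi|V-u_j|^2$, where $|\cdot|_F$ is the Frobenius norm. Since $|D_j^\star|\le1$,
$$\mathbb E_{p_j}|\nabla u_j|_F^2\le2\nu_j/h+2\|u_j\|_j^2 .$$

For a smooth compactly supported field $u$, two integrations by parts give
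$$\Big\|\frac{\operatorname{div}(p_ju)}{p_j}\Big\|_j^2=\mathbb E_{p_j}\big[\operatorname{tr}\big((\nabla u)^2\big)-u^\top(\nabla^2\log p_j)u\big]\le\mathbb E_{p_j}|\nabla u|_F^2+\frac{\|u\|_j^2}{t_j}.$$
Smooth cutoffs and Fatou's lemma extend the inequality to $u_j$. Thus
$$\|\chi_j\|_j^2\le2h\nu_j+h(2h+1/j)\|u_j\|_j^2 .$$
Since $\delta_j\ge\max\{h,1/j\}$, this proves (A.5). ∎

### A.2 An energy estimate for the chained regressions

Write
$$a_j=\|G_j-D_j^\star\|_j,\qquad \mathcal E=h\sum_{j<N}(a_j^2+\delta_j\eta_j).$$

**Lemma A.3 (Residual energy).** *Under (5),*
$$h\sum_{j<N}\delta_{j+1}^2\|e_j\|_j^2\le2\mathcal E,\qquad \sum_{j<N}\delta_j\|\chi_j\|_j^2\le6\mathcal E .$$

*Proof.* Put $E_j=\|e_j\|_j^2$. Up to a constant independent of $f$, the loss $\mathcal L_j(f)$ equals $\|u_j+D_j^\star-f\|_j^2$. Hence (5) implies $E_j\le(\|u_j\|_j+a_j)^2+\eta_j$. By (A.4) and convexity of the square,
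$$E_j+\nu_j\le\big((1-\delta_j)\sqrt{E_{j-1}}+a_j\big)^2+\eta_j\le(1-\delta_j)E_{j-1}+\frac{a_j^2}{\delta_j}+\eta_j .$$
Multiply by $h\delta_j$ and sum over $j<N$. Using $E_{-1}=0$ and $\delta_N=1$, we obtain
$$h\sum_{j<N}(\delta_j-\delta_{j+1}+\delta_{j+1}^2)E_j+h\sum_{j<N}\delta_j\nu_j\le\mathcal E .$$
By (A.1), it follows that
$$\frac h2\sum_{j<N}\delta_{j+1}^2E_j+h\sum_{j<N}\delta_j\nu_j\le\mathcal E .$$
This gives the first claim. For the second, multiply (A.5) by $\delta_j$, use $\|u_j\|_j^2\le E_{j-1}$, and sum. ∎

### A.3 Corrected marginals follow the sampler

We add a corrector to the true marginals, in the spirit of averaging theory (Papanicolaou et al., 1977). Define the finite signed measures
$$\tilde p_j=(1+\chi_j)p_j .$$
Then $\tilde p_0$ is the point mass at the origin, and $\tilde p_N=p_N$. For bounded Borel $w$, define the one-step defect and the one-step standard deviation:
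$$\Delta_j(w)=\int w\,d\tilde p_{j+1}-\int Q_jw\,d\tilde p_j,\qquad s_j[w]=\big(Q_j(w^2)-(Q_jw)^2\big)^{1/2}.$$

**Lemma A.4 (One-step defect).** *For $0\le j<N$, we have $|\Delta_j(w)|\le\omega_j\|s_j[w]\|_j$, where*
$$\omega_j=C\sqrt h\,\big(\sqrt h+\delta_{j+1}\|e_j\|_j+\|\chi_j\|_j\big).$$

*Proof.* Put $\Phi_z(x)=(Pw)(z+hx)$. We first show that, for $|x|\le1$,
$$|\nabla\Phi_z(x)|\le C\sqrt h\,s_j[w](z),\qquad |\nabla^2\Phi_z(x)|_{\rm op}\le Ch\,s_j[w](z).\tag{A.6}$$
Let $W=w(z+hD_j(z)+\sqrt h\,\xi)$, whose standard deviation is $s_j[w](z)$. Let $v=\sqrt h(x-D_j(z))$ and $L=e^{v\cdot\xi-|v|^2/2}$. Then $|v|\le2$ and
$$\Phi_z(x)=\mathbb EW+\mathbb E[(W-\mathbb EW)L].$$
In a unit direction $\theta$, the first two $x$-derivatives of $L$ are
$$\sqrt h\,\big(\theta\cdot(\xi-v)\big)L\qquad\text{and}\qquad h\big[(\theta\cdot(\xi-v))^2-1\big]L .$$
For a polynomial $\Pi$,
$$\mathbb E\big[L^2\,\Pi(\theta\cdot(\xi-v))^2\big]=e^{|v|^2}\,\mathbb E\,\Pi(\theta\cdot(\xi+v))^2 .$$
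The two derivatives thus have $L^2$ norms at most $C\sqrt h$ and $Ch$. Cauchy–Schwarz gives (A.6).

Now write $\Phi=\Phi_{Z_j}$, and evaluate $D_j,e_j,u_j,\chi_j$ at $Z_j$. By (A.3),
$$\int w\,d\tilde p_{j+1}=\mathbb E\,\Phi(x_0)-\rho_{j+1}\,\mathbb E[e_j\cdot\nabla\Phi(0)].$$
Integration by parts gives $\mathbb E[\chi_j\Phi(0)]=-\mathbb E[u_j\cdot\nabla\Phi(0)]$. For $j\ge1$ this is justified because $p_ju_j$ and its derivatives are integrable, while $Pw$ and its gradient are bounded. For $j=0$ both sides vanish. Hence
$$\int Q_jw\,d\tilde p_j=\mathbb E\,\Phi(D_j)+\mathbb E\big[\chi_j(\Phi(D_j)-\Phi(0))\big]-\mathbb E[u_j\cdot\nabla\Phi(0)].$$
Subtracting, and using $\mathbb E[x_0-D_j\mid Z_j]=e_j-u_j$, we find
$$\begin{aligned}\Delta_j(w)={}&\mathbb E\big[\Phi(x_0)-\Phi(D_j)-(x_0-D_j)\cdot\nabla\Phi(0)\big]\\&+(1-\rho_{j+1})\,\mathbb E[e_j\cdot\nabla\Phi(0)]-\mathbb E\big[\chi_j(\Phi(D_j)-\Phi(0))\big].\end{aligned}$$
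Apply the Hessian bound in (A.6) to the first term and the gradient bound to the other two. Since $1-\rho_{j+1}\le\delta_{j+1}+h/2\le2\delta_{j+1}$, Cauchy–Schwarz finishes the proof. ∎

### A.4 Smoothing by the sampler and proof of Theorem 1

Fix a Borel set $A$. Define $\varphi_N=\mathbf 1_A$ and $\varphi_j=Q_j\varphi_{j+1}$. These functions take values in $[0,1]$, and $\varphi_0(0)=\mathbb P(\hat Z_N\in A)$. Abbreviate $s_j=s_j[\varphi_{j+1}]$.

**Lemma A.5 (Smoothing with a bounded drift).** *For all $z$ and $0\le j<N$, we have $s_j(z)\le C\sqrt{\delta_j}$.*

*Proof.* For bounded $w$, the function $P^iw$ is Lipschitz with constant at most $\sup|w|/\sqrt{ih}$. Let $\ell_j<\infty$ be the Lipschitz constant of $P\varphi_{j+1}$. Because $|D_j|\le1$,
$$\varphi_j=P\varphi_{j+1}+k_j,\qquad \sup|k_j|\le h\ell_j .$$
For $1\le m\le N-j$, iteration gives
$$P\varphi_{j+1}=P^m\varphi_{j+m}+\sum_{i=1}^{m-1}P^ik_{j+i},$$
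and therefore
$$\ell_j\le(mh)^{-1/2}+\sqrt h\sum_{i=1}^{m-1}\frac{\ell_{j+i}}{\sqrt i}.$$
Put $b_j=1+((N-j)h)^{-1/2}$ and $\Lambda=\max_{j<N}\ell_j/b_j$. Choose
$$m=\big\lceil\min\{(N-j)/2,\ 1/(64h)\}\big\rceil .$$
Then $(mh)^{-1/2}\le8b_j$, and $b_{j+i}\le\sqrt2\,b_j$ for $i<m$. Also $\sqrt h\sum_{i=1}^{m-1}i^{-1/2}\le1/4$. Thus $\Lambda\le8+\Lambda/2$, so $\ell_j\le16b_j$.

For $j\le N-2$, write $\varphi_{j+1}=P\varphi_{j+2}+k_{j+1}$ and apply the Gaussian Poincaré inequality to the first summand. This gives
$$s_j\le(\sqrt h+h)\ell_{j+1}\le32\big(\sqrt h+(N-j-1)^{-1/2}\big)\le C\sqrt{\delta_j}.$$
For $j=N-1$, use $s_j\le1$ and $\delta_{N-1}\ge2/3$. ∎

*Proof of Theorem 1.* Put $\Theta^2=\mathcal E+hT$, which is the expression in parentheses in (6). We may assume $\Theta\le1$. Lemma A.3 and $h\le\delta_j$ give $\sum_j\omega_j^2\le C\Theta^2$.

Let $S^2=\sum_{j<N}\|s_j\|_j^2$. The defects telescope, so Lemma A.4 and Cauchy–Schwarz give
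$$|p_N(A)-\varphi_0(0)|=\Big|\sum_{j<N}\Delta_j(\varphi_{j+1})\Big|\le C\Theta S.\tag{A.7}$$

It remains to bound $S$ by a universal constant. Since $Q_j(\varphi_{j+1}^2)=\varphi_j^2+s_j^2$,
$$\sum_{j<N}\Delta_j(\varphi_{j+1}^2)=p_N(A)-\varphi_0(0)^2-S^2-\sum_{j<N}\mathbb E_{p_j}[\chi_js_j^2].$$
Squaring is $2$-Lipschitz on $[0,1]$, so $s_j[\varphi_{j+1}^2]\le2s_j$. By Lemma A.4, the left side has absolute value at most $C\Theta S$. By Lemmas A.5 and A.3,
$$\sum_{j<N}\mathbb E_{p_j}\big[|\chi_j|s_j^2\big]\le C\sum_{j<N}\sqrt{\delta_j}\,\|\chi_j\|_j\|s_j\|_j\le C\Theta S .$$
Hence $S^2\le1+C\Theta S$, and so $S\le C$. Substituting into (A.7) and taking the supremum over $A$ proves (6). ∎

### A.5 Convex hulls and threshold neurons

*Proof of Corollary 1.* We use Maurey's averaging argument. If $G=\sum_i\pi_if_i$ is a convex combination of members of $\mathcal F$, then
$$\inf_{\mathcal F}\mathcal L_j\le\sum_i\pi_i\mathcal L_j(f_i)=\mathcal L_j(G)+\sum_i\pi_i\|f_i-G\|_j^2\le\mathcal L_j(G)+1.\tag{A.8}$$
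Thus (5) holds with $\eta_j=2$ for every choice of $G_j\in\operatorname{conv}\mathcal F$. Apply Theorem 1 and (7), and take the infimum over the $G_j$. ∎

*Proof of Corollary 2.* The class $\mathcal N_B$ is invariant under rescaling its input and contains all constants of norm at most $B$. In the original units, $\varepsilon_{\rm conv}^2$ is $\sigma^{-2}$ times the average squared distance from the posterior means to $\operatorname{conv}\mathcal N_B$.

(a) For $0\le t\le\sigma^{-2}$, the normalized input $\sqrt t\,x_0+\xi$ has density at most $\gamma_1(\zeta)e^{R|\zeta|/\sigma}$. Let $\lambda$ be the finite measure with this density. The posterior mean is bounded and jointly continuous in $(t,\zeta)$, so these functions form a compact subset of $L^2(\lambda;\mathbb R^d)$.

Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991). The sets $\operatorname{conv}\mathcal N_B$ increase to the set of all such networks with sign activation. By compactness, one value of $B$ makes the distance as small as desired at all $t$ simultaneously. Apply Corollary 1 with $N$ large.

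(b) Let $v_1,\dots,v_d$ be the basis, and let $R_i$ be the essential supremum of $|v_i\cdot x_0|$. Independence gives $\sum_iR_i^2\le R^2$, so $\sum_iR_i\le B$. It also gives
$$D_j^\star(z)=\sum_iv_i\,g_{ij}(v_i\cdot z),$$
where each $g_{ij}$ is continuous and nondecreasing, with values in $[-R_i,R_i]$. Such a function is a mixture of the functions $R_i\operatorname{sign}(\cdot-b)$ and the constants $\pm R_i$. Hence $D_j^\star$ lies in the $L^2(p_j)$ closure of $\operatorname{conv}\mathcal N_B$, and $\varepsilon_{\rm conv}=0$. ∎

### A.6 Finite-sample extension

*Proof of Theorem 2.* Put $A_{ij}=\alpha_{i+1}\cdots\alpha_j$, with $A_{jj}=1$. Unrolling (3) gives
$$y_j=x_0+\sum_{i<j}A_{ij}\big(x_0-D_i(Z_i)\big).$$
Up to a term independent of $f$, the pointwise loss at step $j$ is
$$|f(Z_j)-x_0|^2-2\sum_{i<j}A_{ij}\,f(Z_j)\cdot\big(x_0-D_i(Z_i)\big).$$
As $f$ and $D_i$ range over $\mathcal F$, each summand ranges over a fixed family of at most $K^2$ functions. The family with index $i$ has envelope $4A_{ij}$, where $i=j$ denotes the first summand. These families do not depend on the training set.

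For a family of $J$ functions with envelope $F$, symmetrization and the finite-class lemma (Massart, 2000) bound the expected largest gap between empirical and population means by $2\|F\|_{L^2}\sqrt{2\log(2J)/n}$. Let $\Gamma_j$ be the sum of these largest gaps over $i\le j$. By (A.2),
$$\mathbb E\,\Gamma_j\le CH_j\sqrt{\frac{\log2K}{n}},\qquad H_j=\sum_{i=0}^j\ \prod_{l=i+1}^j(1-\delta_l).$$

Fix the training set, and define $\mathcal L_j$ using the learned denoisers and a fresh example. Empirical minimization gives $\mathcal L_j(D_j)\le\min_{\mathcal F}\mathcal L_j+2\Gamma_j$. By (A.8), Theorem 1 applies with $\eta_j=1+2\Gamma_j$ and any $G_j\in\operatorname{conv}\mathcal F$.

Finally, $H_j=1+(1-\delta_j)H_{j-1}$ with $H_{-1}=0$. Therefore
$$\delta_jH_j\le1+\delta_jH_{j-1}=2+H_{j-1}-H_j ,$$
and so $h\sum_{j<N}\delta_jH_j\le2T$. Taking expectations in (6) proves the theorem. ∎

### A.7 Proof of the lower bounds

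*Proof of Theorem 3.* Let $k=\lfloor(18\varepsilon)^{-2}\rfloor$ and $\beta=1/4$. Number the coordinates $0,\dots,k$. Coordinate $0$ of the data is $\pm\beta$ with equal probability. The remaining coordinates are constants satisfying
$$\frac1{2k}\ge b_1>\dots>b_k\ge\frac1{4k}.$$
The posterior mean is $(\beta\tanh(\beta z_0),b_1,\dots,b_k)$. Since $\beta+\sum_ib_i\le1$, the data lie in the unit ball and the posterior mean lies in $\operatorname{conv}\mathcal F_1$.

Suppose that all denoisers vanish on a set $J\subseteq\{1,\dots,k\}$ of at least $k/2$ coordinates. On $J$, the sampler has law $\mathcal N(0,I)$ and the target has law $\mathcal N(b_J,I)$. Since $(32k)^{-1/2}\le|b_J|\le1$,
$$\mathrm{TV}\ge\frac{|b_J|}{3}\ge\frac1{17\sqrt k}>\varepsilon.\tag{A.9}$$

**Part (a).** The denoisers use at most $Nm$ coordinates in total. By (A.9), success requires $Nm>k/2$.

**Part (b).** Suppose $m\le k/4$, and consider a target with conditional mean $g$. The best predictor supported on a coordinate set $I$ is the pointwise projection of $g_I$ onto the unit ball. Relative to the zero predictor, it lowers the loss by $\mathbb E\,\psi(|g_I|)$, where
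$$\psi(s)=s^2-(s-1)_+^2$$
is strictly increasing on $[0,\infty)$. A minimizer therefore cannot use one constant coordinate of $g$ while omitting another of larger magnitude.

It follows that every ordinarily trained model of width at most $m$ is supported in $\{0,\dots,m\}$. The same holds for every autoguidance combination of such models. For SWIFT, each coordinate $i>m$ of the target equals $(1+\alpha)b_i$. If the fit used a coordinate beyond $2m$, it would omit a larger one among $m+1,\dots,2m$. Its support is thus contained in $\{0,\dots,2m\}$. In all three cases, (A.9) applies for every $N$.

**Part (c).** We may assume $N\le1/\varepsilon$. For $j\ge1$, comparison with the best linear estimator shows that coordinate $0$ of $D_j^\star$ has second moment at least
$$\frac{\beta^4t_j}{1+\beta^2t_j}\ge\frac{\beta^4\varepsilon}{2}>b_1^2$$
when $\varepsilon$ is small. Ordinary training therefore selects this coordinate and fits it exactly almost everywhere. At $j=0$, this coordinate of both the fit and the posterior mean vanishes at the origin. Coordinate $0$ of the sampler thus follows
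$$X_0=0,\qquad X_{j+1}=X_j+h\beta\tanh(\beta X_j)+\sqrt h\,\hat\xi_{j+1}.$$
We show that this chain has total-variation error at least $c/N$.

Let $\phi_t(z)=e^{\beta^2t/2}\operatorname{sech}(\beta z)$. This is the reciprocal of the likelihood ratio $M$ for coordinate $0$, so it is a mean-one martingale along the true process. Its derivatives of each fixed order are bounded for $t\le1$.

Put $s=\operatorname{sech}(\beta z)$. The sampler replaces the clean coordinate by its posterior mean, and the posterior variance is $\beta^2s^2$. Also $\phi_t''=\beta^2(1-2s^2)\phi_t$. Taylor expansion about the posterior mean gives, uniformly in $z$,
$$\mathbb E[\phi_{t_{j+1}}(X_{j+1})\mid X_j=z]-\phi_{t_j}(z)=\tfrac12h^2\beta^4e^{\beta^2t_j/2}(2s^5-s^3)+O(h^3).$$
We have
$$2s^5-s^3\ge1-7(1-s)\ge1-\tfrac72\beta^2z^2,\qquad \mathbb EX_j^2\le(1+\beta)^2 .$$
The expectation of $2s^5-s^3$ at $z=X_j$ is therefore at least $1/2$. Summing over $j$ gives
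$$\mathbb E\,\phi_1(X_N)-1\ge\beta^4h/4-O(h^2).$$
Since $0\le\phi_1\le2$, the error is at least $c/N$ for all $N$ above a universal constant.

For each of the finitely many smaller $N$, the error is positive. Indeed, the first step has zero drift, so $X_N$ is at most a standard Gaussian plus $\beta(1-h)$. Its upper tail is then asymptotically smaller than that of $\frac12\mathcal N(\beta,1)+\frac12\mathcal N(-\beta,1)$.

After decreasing $c$, the error is at least $c/N$ for every $N$. Success therefore requires $N\ge c/\varepsilon$, and part (b) gives the bound on $Nm$. ∎

### A.8 Scope of the analysis

The results reduce sampling to regression over the weak class and do not bound the running time of that regression. The denoisers are trained sequentially, and the number of stored parameters grows with $N$. The proof uses the sampler's injected noise, so it does not cover probability-flow ODEs. The dependence on $N$ is optimal up to a logarithm, but we do not claim that the dependence on $T$ is optimal. We report no experiments, and the theorems do not show that this mechanism accounts for the FID gains of single-guide SWIFT.
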